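\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\range}[1]{\llbracket #1\rrbracket}
\newcommand{\Leak}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rX}{\mathsf{X}}
\newcommand{\rY}{\mathsf{Y}}
\newcommand{\rZ}{\mathsf{Z}}
\newcommand{\rU}{\mathsf{U}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\tl}{\widetilde{\ell}}

\begin{document}
\title{Joint Quantization Can Halve\\ Non-stochastic Brute-Force Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much non-stochastic brute-force guessing leakage can be avoided by quantizing unrelated records jointly, when no noise is added and every record must meet a maximum distortion constraint. Although the leakage is additive over separate releases, two records can be released with less than $1.5$ bits more leakage than the optimum for one, however large that optimum is. When the entire record is sensitive, this factor of two is the most that can be gained. The optimal leakage per record lies between one half of, and all of, the least pointwise maximal leakage of a randomized mechanism for one record. We also show that the best one-record quantizer loses at most a factor $(1+o(1))\ln k$ in anonymity against a randomized mechanism of anonymity $k$, on any alphabet, and that this is sharp. Finally, we give a single-letter formula for the optimal leakage rate of an arbitrary sensitive variable and an exact recursion for causal quantizers.
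\end{abstract}

\section{Introduction}

Data curators often cannot protect privacy by adding noise. A report may have to be truthful, reproducible, or open to audit. The curator can then only quantize, i.e., merge several values of the data into one released value.

Ding and Farokhi~\cite{DF21} measure the risk of such a release by the largest factor by which it shortens an exhaustive search for the secret. The logarithm of this factor is the non-stochastic brute-force guessing leakage. Their experiments plot a monotone function of it against the maximum distortion of a uniform quantizer, applied to one record at a time. The leakage of separately quantized, unrelated records is the sum of the individual leakages, so it may seem that nothing is lost by treating records separately. However, additivity of the measure does not imply additivity of the optimum. We therefore ask: \emph{how much leakage can be avoided by quantizing the records together, with the same distortion guarantee for each?}

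Earlier designs for this measure concern a single release~\cite{F19,DF19}. In~\cite{DF19}, the problem is related to $k$-anonymity~\cite{Sweeney} and a locally optimal quantizer is found by agglomerative clustering. Algorithms for $r$-gather and $r$-gathering~\cite{Aggarwal,Armon} meet a prescribed cell size in a metric space, but relax the distortion by a factor of two or three. Here, the distortion is arbitrary and is never relaxed.

In the stochastic setting, the least maximal $\alpha$-leakage under hard distortion was found in~\cite{Liao}. For $\alpha>1$, it is the logarithm of a fractional covering number. That number is multiplicative, so joint processing gains nothing. Deterministic schemes and their mixtures are optimal for maximal leakage under certain ordered costs~\cite{Wu}. Randomized mechanisms with worst-case utility and bounded pointwise maximal leakage~\cite{PML} are studied in~\cite{Song}, and they serve as our benchmark.

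\textbf{Contributions}: Suppose first that the entire record is sensitive and takes $N$ values. Let $\ell_n$ be the least leakage of a quantizer for $n$ records and let $\ell_\infty=\lim_n\ell_n/n$. Let $\tl$ be the least worst-case pointwise maximal leakage of a randomized mechanism for one uniformly distributed record. We prove that
\begin{equation}\label{eq:chain}
\tfrac12\tl\le\ell_\infty\le\tl\le\ell_1\le\tl+\log\ln N+o(1),
\end{equation}
and that none of these inequalities can be improved.

1) The first inequality says that joint quantization at best halves $\tl$, whatever the number of records. An explicit family of examples approaches this limit with two records.

2) The last inequality follows from a partition theorem for hypergraphs that does not depend on the alphabet size. Its proof builds on the argument of Alon and Wormald~\cite{AW}, who used the local lemma and Hall's theorem to span every $d$-regular graph by disjoint stars with at least $d/(7\ln d)$ edges, for large $d$. Our theorem improves this to the optimal $(1-o(1))d/\ln d$, a size obtained for random regular graphs in~\cite{DHZ}. It also yields a quantizer design algorithm with an asymptotically optimal approximation ratio.

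3) We determine the optimal leakage rate exactly, for any sensitive variable related to the record. For causal quantizers protecting the entire record, we find the optimum at every finite horizon. These save less than $\log(3/2)$ bits per record.

\textbf{Organization}: Section~\ref{sec:uv} introduces uncertain variables and quantizers. Section~\ref{sec:one} treats a single record. Section~\ref{sec:joint} gives the factor of two and the rate formula. Causal quantizers are considered in Section~\ref{sec:causal} and scalar data in Section~\ref{sec:scalar}. Section~\ref{sec:conc} concludes. The two longer proofs are in the appendices.

\section{Uncertain Variables and Quantizers}\label{sec:uv}

We use the notation of~\cite{Nair,DF21}. An uncertain variable (uv) $X$ is a mapping on a set $\Omega$, with range $\range{X}$. The joint range of two uvs is $\range{X,Y}$, and $\range{X|y}=\{x:(x,y)\in\range{X,Y}\}$. Uvs are unrelated if their joint range is the product of their ranges. All ranges are finite, $\log$ is in base $2$, and $H_0(X)=\log|\range{X}|$. The brute-force guessing leakage of~\cite{DF21} is
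\[
\Leak(U\to Y)=\log\frac{|\range{U}|}{\min_{y\in\range{Y}}|\range{U|y}|}.
\]

A record is a uv $X$ with range $\cX$ of size $N\ge2$. The sensitive uv $U$ is specified by an arbitrary joint range $\range{U,X}$. This includes attributes $U=g\circ X$. A finite output alphabet $\cY$, a distortion function $d$, and a tolerance $D$ define the \emph{balls}
\[
B_y=\{x\in\cX:d(x,y)\le D\},\qquad y\in\cY.
\]
We assume only that the balls cover $\cX$. For $n$ unrelated records, $\range{U^n,X^n}=\range{U,X}^n$ and $B_{y^n}=B_{y_1}\times\dots\times B_{y_n}$.

\begin{definition}[Optimal Noiseless Leakage]
A quantizer is a map $\mathfrak{M}:\cX^n\to\cY^n$ such that $x^n\in B_{\mathfrak{M}(x^n)}$ for all $x^n$. With $Y^n=\mathfrak{M}\circ X^n$, let
\begin{align*}
K_n(U)&=\max_{\mathfrak{M}}\min_{y^n\in\range{Y^n}}|\range{U^n|y^n}|,\\
\ell_n(U)&=\min_{\mathfrak{M}}\Leak(U^n\to Y^n)=nH_0(U)-\log K_n(U).
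\end{align*}
We omit the argument when $U=X$.
\end{definition}

Products of quantizers show that $\ell_n(U)$ is subadditive, so $\ell_\infty(U):=\lim_n\ell_n(U)/n=\inf_n\ell_n(U)/n$. The nonempty preimages under a quantizer are its \emph{cells}. Any partition of $\cX^n$ into subsets of balls gives a quantizer whose cells are unions of parts. Thus $K_n$, the \emph{anonymity}, is the largest possible size of the smallest part in such a partition.

\begin{remark}
The maximal non-stochastic leakage is $\Leak_\star(X\to Y)=\log(N-\min_y|\range{X|y}|+1)$~\cite[Proposition~4]{DF21}. Its minimum for $n$ records is therefore $\log(N^n-K_n+1)$, attained by the same quantizers. We state the results for $\Leak$, which is additive over separate releases.
\end{remark}

\begin{definition}[Randomized Benchmark]
A mechanism is a stochastic matrix $W$ with $W(y|x)=0$ for $x\notin B_y$. Let
\begin{equation}\label{eq:tK}
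\tK=\max_W\min_y\frac{\sum_xW(y|x)}{\max_xW(y|x)},\qquad\tl=\log\frac{N}{\tK},
\end{equation}
where the minimum is over outputs with $W(y|\cdot)\not\equiv0$.
\end{definition}

For a uniform prior, the ratio in~\eqref{eq:tK} is the reciprocal of the largest posterior probability. Hence $\tl$ is the least worst-case pointwise maximal leakage~\cite{PML}, also called maximal realizable leakage~\cite{IWK}. We have $\tK\ge k$ exactly when some mechanism satisfies the linear inequalities $kW(y|x)\le\sum_{x'}W(y|x')$. Quantizers are mechanisms, so $K_1\le\tK$.

\section{Quantizing a Single Record}\label{sec:one}

We first determine how much anonymity is lost by giving up randomization.

\begin{proposition}[Cost of Noiseless Release]\label{prop:one}
The following hold, with error terms uniform over all families of balls:
\begin{itemize}
\item[a)] As $\tK\to\infty$,
\[
K_1\ge\frac{\tK}{\ln\tK+O\big(\sqrt{\ln\tK\,\ln\ln\tK}\big)};
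\]
\item[b)] As $N\to\infty$, $\ \tl\le\ell_1\le\tl+\log\ln N+o(1)$;
\item[c)] There are families of balls with $N\to\infty$ and $\tK/K_1\ge(1-o(1))\ln N$. Hence the leading term in (a) and the upper bound in (b) are sharp.
\end{itemize}
\end{proposition}

The main step is the following lemma, proved in Appendix~\ref{app:partition}. Families of sets may have repeated members.

\begin{lemma}[Partition into Large Parts]\label{lem:partition}
Let $k$ exceed an absolute constant. Let $\cE$ be a finite family of $k$-subsets of $\cX$ with weights $z_E\ge0$ such that $\sum_{E\ni x}z_E=1$ for every $x$. Then there are $E_1,\dots,E_t\in\cE$, not necessarily distinct, and a partition of $\cX$ into sets $C_i\subseteq E_i$ with
\[
|C_i|\ge\left\lfloor\frac{k}{\ln k+33\sqrt{\ln k\,\ln\ln k}}\right\rfloor.
\]
Moreover, each point lies in at most $2\ln^4k$ of the sets $E_i$.
\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:one}]
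Proof of (a): Let $W$ be optimal, $k=\lfloor\tK\rfloor$, and $s_y=\sum_xW(y|x)$. For $s_y>0$, the vector $v_y=kW(y|\cdot)/s_y$ is supported on $B_y$, has entries in $[0,1]$, and has sum $k$. It is thus a convex combination of indicators of $k$-subsets of $B_y$. Since $\sum_y(s_y/k)v_y$ is the all-ones vector, Lemma~\ref{lem:partition} applies to these subsets.

Proof of (b): If $\tK\le\ln N$, use $K_1\ge1$. Otherwise, use (a) and $\tK\le N$.

Proof of (c): We use the standard random instance of set cover. Take $N$ balls, and put each point in each ball independently with probability $p=1/\ln N$. With probability tending to one, every ball has $(1+o(1))Np$ points and every point lies in $(1+o(1))Np$ balls. Releasing a uniformly chosen ball that contains $x$ then gives $\tK\ge(1-o(1))N/\ln N$.

Let $t=\lfloor(\ln N-4\ln\ln N)\ln N\rfloor$. Then $(1-p)^t\ge e^{-t(p+p^2)}\ge(\ln^4N)/(eN)$. The probability that some $t$ balls cover $\cX$ is at most $N^t\exp(-(\ln^4N)/e)=o(1)$. If no $t$ balls cover, every quantizer has more than $t$ cells, so $K_1<N/t$.
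\end{IEEEproof}

The construction is efficient, and its guarantee is optimal among efficient algorithms.

\begin{corollary}[Designing the Quantizer]
A quantizer whose cells have size at least $K_1/((1+o(1))\ln N)$ can be found in expected polynomial time. For every fixed $\delta>0$, achieving the ratio $(1-\delta)\ln N$ is NP-hard.
\end{corollary}

\begin{IEEEproof}
Linear programming finds $k=\lfloor\tK\rfloor$, a mechanism whose ratios in~\eqref{eq:tK} are at least $k$, and the decompositions of the $v_y$. If $k\le\ln N$, any quantizer suffices. Otherwise, use Appendix~\ref{app:partition}, each step of which takes expected polynomial time.

For every $\delta'>0$, it is NP-hard to approximate minimum set cover on $M$ points within $(1-\delta')\ln M$~\cite{DS}. Given an instance with optimum $\rho\le M$, add the same $qM$ new points to all the sets, where $q$ is a large constant. Then $N=(q+1)M$ and $K_1\ge\lfloor qM/\rho\rfloor\ge(q-1)M/\rho$. A quantizer with cells of size at least $K_1/\alpha$ therefore gives a cover by at most $\alpha\rho(q+1)/(q-1)$ sets. Since $\ln N=\ln M+O(1)$, the claim follows.
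\end{IEEEproof}

\begin{corollary}[Star Factors]
Every $d$-regular graph has a spanning forest of stars, each with at least $(1-o(1))d/\ln d$ edges, as $d\to\infty$.
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lem:partition} to the closed neighborhoods, indexed by their centers, with $k=d+1$ and weights $1/k$. Let $S$ be the set of selected centers. For $v\in S$, let $C_v$ be the union of the parts with center $v$, and join $v$ to $C_v\setminus S$. These stars are disjoint and spanning. The vertex $v$ lies in the selected neighborhood of each $v'\in C_v\cap S$, so $|C_v\cap S|\le2\ln^4k$.
\end{IEEEproof}

The constant is optimal because the centers form a dominating set, and there are $d$-regular graphs in which every dominating set has density at least $(1-o(1))(\ln d)/d$~\cite[Section~2]{AW}.

\section{Quantizing Records Jointly}\label{sec:joint}

\subsection{A Factor of Two}

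The next example shows that joint quantization can do much better than any separate treatment of the records, including the randomized benchmark.

\begin{example}[Two Records for the Leakage of One]\label{ex:two}
Let $m\ge3$. The alphabet consists of $m$ outliers $A=\{a_1,\dots,a_m\}$ and a set $F$ of $m^2$ ordinary values, divided into groups $F_1,\dots,F_m$ of size $m$. The balls are
\[
B_j=\{a_j\}\cup F,\qquad B'_j=A\cup F_j,\qquad j=1,\dots,m.
\]
If a mechanism uses some $B_j'$, that output has ratio at most $2m$ in~\eqref{eq:tK}. Otherwise, it maps each $a_j$ to $B_j$ with probability one, and one of these $m$ outputs has ratio at most $N/m=m+1$. The partition into $A\cup F_1$ and $F\setminus F_1$ attains $2m$. Hence
\[
\ell_1=\tl=\log\frac{m+1}{2}.
\]
For two records, partition $\cX^2$ into $A\times F$, $F\times A$, and the sets
\[
(A\times\{a_j\})\cup(F_j\times F)\subseteq B_j'\times B_j,\qquad j=1,\dots,m.
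\]
Each part lies in a ball and has at least $m^3$ elements. Therefore,
\[
\ell_2\le\log\frac{(m+1)^2}{m}\le\ell_1+\log\frac83<\ell_1+1.5.
\]
\end{example}

A single record faces two obstacles here. The balls $B'_j$ are small, while the balls $B_j$ compete for the same ordinary values. With two records, the choice among the small balls in the first coordinate resolves the competition in the second. No use of further records can improve on this factor.

\begin{proposition}[Limit of Joint Quantization]\label{prop:half}
For every family of balls and every $n$, $\ell_n\ge n\tl/2$. Also, $\ell_n\le n\tl+\log(n\ln N)+o(1)$ as $n\to\infty$. Hence
\[
\tfrac12\tl\le\ell_\infty\le\tl,
\]
and both constants are best possible.
\end{proposition}

\begin{IEEEproof}
Fix a real $k>\tK$. Let $V_y$ be the polytope, possibly empty, of vectors in $[0,1]^{\cX}$ that are supported on $B_y$ and have sum at least $k$. The all-ones vector is not in the cone generated by these polytopes. Otherwise, by convexity, it would equal $\sum_yz_yv_y$ with $z_y\ge0$ and $v_y\in V_y$, and the mechanism $W(y|x)=z_yv_y(x)$ would give $\tK\ge k$.

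By Farkas' lemma, there is $c\in\mathbb{R}^{\cX}$ with positive sum such that $\langle c,v\rangle\le0$ on every $V_y$. Let $a$ and $b$ be the positive and negative parts of $c$, viewed as measures. Scale $c$ so that $a(\cX)=1$. Then $b(\cX)<1$. We claim that
\begin{equation}\label{eq:certificate}
a(B_y)\,|B_y|\le k\qquad\text{for all }y.
\end{equation}
This is immediate if $|B_y|<k$. Otherwise, let $v$ equal $1$ at the points of $B_y$ where $c>0$, equal $k/|B_y|$ at the other points of $B_y$, and vanish elsewhere. Then $v\in V_y$, so $a(B_y)\le b(B_y)k/|B_y|\le k/|B_y|$.

An optimal quantizer for $n$ records has at most $N^n/K_n$ cells. One cell thus has mass at least $K_n/N^n$ under the product measure $a^{\otimes n}$. It also has at least $K_n$ elements and lies in some $B_{y^n}$. By~\eqref{eq:certificate},
\[
\frac{K_n^2}{N^n}\le\prod_{i=1}^na(B_{y_i})|B_{y_i}|\le k^n.
\]
Letting $k\downarrow\tK$ gives $2\ell_n\ge n\tl$.

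The product of $n$ optimal mechanisms has all ratios in~\eqref{eq:tK} at least $\tK^n$. Proposition~\ref{prop:one}(b) on the alphabet $\cX^n$ now gives the upper bound. In Example~\ref{ex:two}, $\ell_\infty\le\ell_2/2<\tl/2+3/4$ while $\tl\to\infty$. If the balls are disjoint, there is only one quantizer and $\ell_\infty=\tl$.
\end{IEEEproof}

Propositions~\ref{prop:one} and~\ref{prop:half} prove~\eqref{eq:chain}. In terms of quantizers alone, they give $\ell_n/n\ge\frac12(\ell_1-\log\ln N-o(1))$ as $N\to\infty$, uniformly in $n$. It is essential here that the entire record is sensitive.

\begin{example}[Sensitive Attribute]
Fix $n$. Let $\cX$ be the disjoint union of a set $C$ of size $m$ and sets $A_1,\dots,A_m$, each indexed by $\{1,\dots,m\}^{n-1}$. Let $B_j=A_j\cup C$. Let $U=g\circ X$, where $g:\cX\to C$ is the identity on $C$ and is constant elsewhere. A one-record quantizer must use all $m$ outputs, so some cell has at most one point of $C$. Thus $\ell_1(U)\ge\log m-1$.

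For $n$ records, suppose that $x_1\in A_{j_1}$ has index $(j_2,\dots,j_n)$ and $x_2,\dots,x_n\in C$. Map this input to $(j_1,\dots,j_n)$, and map every other input to any ball containing it. Each output leaves at least $m^{n-1}$ values of $U^n$. Hence $\ell_n(U)\le\log m\le\ell_1(U)+1$, and the factor gained approaches at least $n$ as $m\to\infty$.
\end{example}

\subsection{The Optimal Leakage Rate}

We now compute $\ell_\infty(U)$ for every $U$. Sans-serif letters denote auxiliary random variables, and $H$ and $I$ are Shannon entropy and mutual information. For a distribution $P$ on $\cX$, let $\mathcal{Q}(P)$ be the set of laws of $(\rX,\rY,\rZ,\rU)$ such that $\rX\sim P$ and, almost surely,
\[
\rX\in B_{\rY},\qquad\rZ\in B_{\rY},\qquad(\rU,\rZ)\in\range{U,X}.
\]
For such a law, put
\begin{align*}
R&=H(\rZ)-I(\rX;\rY),\\
\Phi&=\min\{H(\rU|\rY),\ R+H(\rU|\rY,\rZ)\}.
\end{align*}
The laws with $R\ge0$ form a compact set, which is nonempty because we can take $\rZ=\rX$.

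\begin{proposition}[Computing the Leakage Rate]\label{prop:rate}
For every joint range $\range{U,X}$ and every family of balls, $\ell_\infty(U)=H_0(U)-\kappa$, where
\[
\kappa=\inf_P\ \max_{Q\in\mathcal{Q}(P):\,R\ge0}\Phi.
\]
\end{proposition}

The proof is in Appendix~\ref{app:rate}. The formula can be read as follows. About $2^{nI(\rX;\rY)}$ cells are needed to cover the inputs of type $P$. These cells are filled with decoys, which may have a different type, that of $\rZ$. There are $2^{nR}$ decoys to go around per cell. Each accounts for $2^{nH(\rU|\rY,\rZ)}$ sensitive values, out of $2^{nH(\rU|\rY)}$ available.

For $U=X$, we have $\rU=\rZ$, so $\Phi\le R$, and the choice $\rZ=\rX$ gives $\Phi\ge0$. The constraint $R\ge0$ can then be dropped:
\[
\kappa=\inf_P\max_{Q\in\mathcal{Q}(P)}\big[H(\rZ)-\max\{I(\rX;\rY),I(\rZ;\rY)\}\big].
\]

\section{Causal Quantization}\label{sec:causal}

Ding and Farokhi ask whether leakage under continual observation has a recursive form~\cite[Section~VII]{DF21}. For unrelated records and $U=X$, the optimal leakage does. Call a quantizer \emph{causal} if $Y_t$ depends only on $X_1,\dots,X_t$. Let $K_n^{\mathrm c}$ be the largest anonymity of a causal quantizer, and let
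\[
\gamma=\max_{\mathcal{C}}\min_{\emptyset\ne\mathcal{S}\subseteq\mathcal{C}}\frac{\big|\bigcup_{y\in\mathcal{S}}B_y\big|}{|\mathcal{S}|},
\]
where $\mathcal{C}\subseteq\cY$ ranges over the sets of outputs whose balls cover $\cX$. Each ball of a minimal cover has a point of its own, so $\gamma\ge1$.

\begin{proposition}[Causal Recursion]\label{prop:causal}
$K_0^{\mathrm c}=1$ and $K_{n+1}^{\mathrm c}=\lfloor\gamma K_n^{\mathrm c}\rfloor$. The optimal causal leakage rate is $\log N$ if $\gamma<2$, and $\log(N/\gamma)$ if $\gamma\ge2$.
\end{proposition}

\begin{IEEEproof}
Let $C$ be a cell at time $n$. The next output partitions $C\times\cX$ into subsets of the sets $C\times B_y$, at most one for each $y$. This partition can be chosen freely for each $C$. The outputs it uses form a cover, so some part has size at most $\lfloor\gamma|C|\rfloor$. Conversely, for an optimal cover, Hall's theorem gives disjoint subsets of this size in the sets $C\times B_y$, $y\in\mathcal{C}$. The remaining points can be added to these subsets. The recursion follows by induction, since $\lfloor\gamma|C|\rfloor$ is nondecreasing in $|C|$.

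If $\gamma<2$, then $K_n^{\mathrm c}=1$. If $\gamma=2$, then $K_n^{\mathrm c}=2^n$. If $\gamma>2$, put $\beta=1/(\gamma-1)<1$. Then $K_{n+1}^{\mathrm c}-\beta\ge\gamma(K_n^{\mathrm c}-\beta)$, so $(1-\beta)\gamma^n\le K_n^{\mathrm c}\le\gamma^n$.
\end{IEEEproof}

In particular, $K_1=\lfloor\gamma\rfloor$. Compared with separate quantization, memory of past records saves nothing if $\gamma<2$. Otherwise, it saves $\log(\gamma/\lfloor\gamma\rfloor)<\log(3/2)$ bits per record in the limit. The large saving in Example~\ref{ex:two} thus requires delaying the release.

\section{Scalar Data}\label{sec:scalar}

We illustrate the results with maximum quantization error, the distortion used in the experiments of~\cite{DF21}. Let $U=X$ and $\cX=\{1,\dots,N\}$, and let the balls be the intervals of $w<N$ consecutive values. Put $\rho=\lceil N/w\rceil$ and $r=N-(\rho-1)w$. The uniform quantizer starting at $1$ has a cell of size $r$, which may be $1$.

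No ball contains two of the $\rho$ points $1,w+1,\dots,(\rho-1)w+1$. Every quantizer therefore has at least $\rho^n$ cells, and $\ell_\infty\ge\log\rho$. Nearly equal intervals give $K_1=\lfloor N/\rho\rfloor$.

For a matching mechanism, cut $\cX$ into consecutive intervals $G_1,J_1,G_2,\dots,J_{\rho-1},G_\rho$ with $|G_j|=r$ and $|J_j|=w-r$. For $1\le j<\rho$, release $G_j\cup J_j$ with probability $(\rho-j)/(\rho-1)$ on $G_j$ and $(\rho-j)/\rho$ on $J_j$. Release $J_j\cup G_{j+1}$ with probability $j/\rho$ on $J_j$ and $j/(\rho-1)$ on $G_{j+1}$. Every ratio in~\eqref{eq:tK} equals $r+(w-r)(\rho-1)/\rho=N/\rho$. By Proposition~\ref{prop:half},
\[
\ell_\infty=\tl=\log\lceil N/w\rceil.
\]
For instance, let $N=3$ and $w=2$. Since $K_1=1$, every causal quantizer has an output that reveals all $n$ records. The optimal joint leakage rate is one bit per record.

\section{Conclusions and Future Work}\label{sec:conc}

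We determined the least brute-force guessing leakage rate of noiseless release under maximum distortion. When the entire record is sensitive, randomization saves at most $\log\ln N+o(1)$ bits on one record, and joint quantization at best halves what remains. Both limits are approached by examples.

The second-order term in Proposition~\ref{prop:one}(a) remains open. Our leakage also concerns the tuple of records as a whole. It would be useful to know the optimal rate when each individual record has its own leakage budget as well, or when the records are states of a dynamical system.

\appendices

\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}

As in~\cite{AW}, we choose a cover by the local lemma and then apply Hall's theorem. Sampling in phases to reach a sharp constant follows the approach to domatic partitions in~\cite{FHKS}. The additional idea is to bound only the \emph{average} covering multiplicity inside each set, treating large and small overlaps separately. We use three standard tools.

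\emph{Beck--Fiala theorem}~\cite{BF}: If each column of a $0/1$ matrix $M$ has at most $k$ ones, the entries of any real vector $v$ can be rounded up or down, in polynomial time, so that each entry of $Mv$ changes by at most $k$.

\emph{Bernstein's inequality}: For a sum of independent $[0,1]$-valued variables with mean at most $\mu$, a deviation of at least $t$ from the mean in a given direction has probability at most $\exp(-t^2/(2\mu+2t/3))$.

\emph{Local lemma}: Suppose that each of finitely many bad events involves between $1$ and $r$ of a set of independent variables. Suppose also that, for each variable, the probabilities of the events involving it sum to at most $1/(4r)$. Then all bad events can be avoided. This is the general local lemma~\cite[Lemma~5.1.1]{AS} with weights $2\mathbb{P}(A)$, because the weights of the neighbors of an event sum to at most $1/2$. The algorithm of~\cite{MT} finds such an outcome with an expected number of resamplings at most the number of events.

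Put
\[
\lambda=\ln k,\quad\Delta=\lambda^4,\quad m=\lceil\lambda^7\rceil,\quad\epsilon=11\sqrt{(\ln\lambda)/\lambda}.
\]
All estimates below hold once $k$ exceeds an absolute constant. The \emph{degree} of a point in a family is the number of members containing it.

\emph{Step 1: Reducing the degrees.} Round the numbers $k^2z_E$ by the Beck--Fiala theorem, and take that many copies of each $E$. The resulting family $\cE_1$ has all degrees in $[k^2-k,k^2+k]$. From now on, copies count as different members.

Keep each member independently with probability $\Delta/k^2$. The degree of a given point differs from $\Delta$ by more than $\Delta/\lambda$ with probability at most $2e^{-\lambda^2/10}$. Each such event involves at most $2k^2$ variables, and each variable is in $k$ events. Since $2ke^{-\lambda^2/10}\le1/(8k^2)$, the local lemma gives a subfamily $\cE_2$ with all degrees between $(1-1/\lambda)\Delta$ and $(1+1/\lambda)\Delta$.

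\emph{Step 2: Classifying overlaps.} For $E,F\in\cE_2$, let $\sigma(E,F)=|E\cap F|/k$. Double counting gives
\begin{equation}\label{eq:overlap}
\sum_{F\in\cE_2}\sigma(E,F)\le(1+1/\lambda)\Delta.
\end{equation}
Call $F$ \emph{heavy} for $E$ if $\sigma(E,F)\ge1/m$, and \emph{light} if $0<\sigma(E,F)<1/m$. Both relations are symmetric, and $E$ is heavy for itself. Each member meets at most $2k\Delta$ members. By~\eqref{eq:overlap}, at most $r:=3\lambda^{11}$ of them are heavy. For each $E$, sort its light members by decreasing overlap and cut the list into consecutive blocks of size $m$, the last possibly shorter.

\emph{Step 3: Choosing a cover.} Select each $F\in\cE_2$ independently with probability $p=(1+\epsilon)\lambda/\Delta$, and let $\xi_F$ indicate selection. There are three kinds of bad event.
\begin{itemize}
\item[i)] A given point lies in no selected member. The probability is at most $e^{-(1+\epsilon)(\lambda-1)}\le e^{2-\epsilon\lambda}/k$. Each variable is in $k$ such events.
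\item[ii)] For a given $E$,
\[
\sum_{F\text{ heavy for }E}\sigma(E,F)(\xi_F-p)>\epsilon\lambda.
\]
The uncentered sum has mean at most $2\lambda$, so the probability is at most $e^{-\epsilon^2\lambda/5}\le\lambda^{-24}$. Each variable is in at most $r$ such events.
\item[iii)] A given block has more than $(1+1/\lambda)pm$ selected members. Since $pm\ge\lambda^4$, the probability is at most $e^{-pm/(3\lambda^2)}\le e^{-\lambda^2/3}$. Each variable is in at most $2k\Delta$ such events.
\end{itemize}
Every event involves at most $r$ variables, and
\[
e^{2-\epsilon\lambda}+r\lambda^{-24}+2k\Delta e^{-\lambda^2/3}\le\frac1{4r}.
\]
Hence some selection $\cE_3$ avoids all bad events. Let $L_x$ be the degree of $x$ in $\cE_3$. Then $1\le L_x\le2\Delta$.

Fix $E$, and let $\sigma_j$ be the largest overlap in its $j$th block. We have $m\sigma_1\le1$. For $j\ge2$, $m\sigma_j$ is at most the sum of the overlaps in block $j-1$. Since (iii) does not occur,
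\[
\sum_{F\text{ light}}\sigma(E,F)\xi_F\le\Big(1+\frac1\lambda\Big)p\Big(1+\sum_{F\text{ light}}\sigma(E,F)\Big).
\]
Add the bound on the heavy members from (ii) and use~\eqref{eq:overlap}. This gives
\begin{align*}
\frac1k\sum_{x\in E}L_x&=\sum_F\sigma(E,F)\xi_F\\
&\le(1+1/\lambda)^2p\Delta+2p+\epsilon\lambda\\
&\le(1+3\epsilon)\lambda=:\Lambda.
\end{align*}

\emph{Step 4: Forming the parts.} By convexity, $\sum_{x\in E}1/L_x\ge k/\Lambda$. For any subfamily $\mathcal{S}$ of $\cE_3$, it follows that
\[
\Big|\bigcup_{E\in\mathcal{S}}E\Big|\ge\sum_{E\in\mathcal{S}}\sum_{x\in E}\frac1{L_x}\ge|\mathcal{S}|\frac k\Lambda.
\]
By Hall's theorem, the members of $\cE_3$ contain pairwise disjoint subsets of size $\lfloor k/\Lambda\rfloor$, which bipartite matching finds. Add each remaining point to the subset of any member of $\cE_3$ that contains it. Since $\Lambda=\lambda+33\sqrt{\lambda\ln\lambda}$ and $L_x\le2\lambda^4$, this proves the lemma.\hfill\IEEEQED

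\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

We must show that $\lim_n\frac1n\log K_n(U)=\kappa$. In this appendix, $x,y,z,u$ denote words of length $n$. The symbols $\approx$, $\lesssim$, and $\gtrsim$ hide polynomial factors in $n$ that depend only on the alphabet sizes. We use the usual facts about types~\cite[Chapter~2]{CK}: there are polynomially many, and a type class or nonempty conditional type class has size $\approx2^{nH}$, where $H$ is the corresponding entropy or conditional entropy.

\subsection{Upper Bound}

Fix $P$, types $P_n\to P$, and an optimal quantizer for each $n$. For $\gtrsim2^{nH(P_n)}$ words $x$ of type $P_n$, the pairs $(x,\mathfrak{M}(x))$ have the same joint type $Q_{\rX\rY}$. One output occurs in at most $2^{nH(\rX|\rY)}$ of these pairs. Thus $\gtrsim2^{nI(\rX;\rY)}$ outputs of type $Q_{\rY}$ are used.

For each such output $y$ and each $u\in\range{U^n|y}$, choose a word $z$ in the cell of $y$ with $(u,z)\in\range{U,X}^n$. For each $y$, some joint type of $(y,z,u)$ accounts for $\gtrsim K_n(U)$ values of $u$. The same type $Q_{\rY\rZ\rU}$ does so for $\gtrsim2^{nI(\rX;\rY)}$ outputs.

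The cells of these outputs are disjoint, and each contains a word of type $Q_{\rZ}$. One of them therefore contains $s$ words of this type, where $1\le s\lesssim2^{nR}$. In particular, $R\ge-o(1)$. Counting the values $u$ for that cell, directly and through their words $z$, gives
\[
K_n(U)\lesssim\min\{2^{nH(\rU|\rY)},\,s\,2^{nH(\rU|\rY,\rZ)}\}\lesssim2^{n\Phi}.
\]
Join $Q_{\rX\rY}$ and $Q_{\rY\rZ\rU}$ conditionally independently given $\rY$, and pass to a convergent subsequence. The limit belongs to $\mathcal{Q}(P)$ and has $R\ge0$ and $\Phi\ge\lim_n\frac1n\log K_n(U)$. Since $P$ was arbitrary, this limit is at most $\kappa$.

\subsection{Lower Bound}

Fix $\delta>0$ and put $h(P)=\sum_{a\in\cX}P(a)\log|\range{U|X=a}|$. Any cell containing a word of type $P$ leaves at least $2^{nh(P)}$ sensitive values. So decoys are needed only for types in the compact set
\[
\mathcal{P}=\{P:h(P)\le\kappa-\delta\}.
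\]

\emph{Step 1: Making the supply of decoys exponential.} For $P\in\mathcal{P}$, choose a law in $\mathcal{Q}(P)$ with $R\ge0$ and $\Phi\ge\kappa$. It is impossible that both $\rZ\sim P$ and $R=0$, since this would give
\begin{equation}\label{eq:impossible}
\kappa\le\Phi\le H(\rU|\rZ)\le h(P)\le\kappa-\delta.
\end{equation}
With an independent probability $\theta\in(0,1)$, replace $(\rZ,\rU)$ by $\rX$ and a sensitive value compatible with $\rX$. Mark the new quantities by primes. The new law is in $\mathcal{Q}(P)$, and $\Phi'>\kappa-\delta$ for small $\theta$. By concavity,
\[
H(\rZ')\ge(1-\theta)H(\rZ)+\theta H(\rX)\ge I(\rX;\rY).
\]
Equality throughout would force $\rZ\sim P$, by strict concavity, and $R=0$. So $R'>0$ by~\eqref{eq:impossible}. If $H(\rZ'|\rY)=0$, then $\rZ=\rX$ is a function of $\rY$, which again gives $\rZ\sim P$ and $R=0$. So $H(\rZ'|\rY)>0$ as well.

Keep the new conditional law given $\rX$, extending it to symbols of probability zero in any way that respects the support constraints. By continuity, the three strict inequalities hold with a fixed margin in a neighborhood of $P$. Finitely many such neighborhoods cover $\mathcal{P}$. If $P$ is a type, we can round the entries of its law to adjacent multiples of $1/n$ while keeping the $\rX$-marginal and the zero entries. By uniform continuity, there is thus $\eta>0$ such that, for all large $n$, every type $P\in\mathcal{P}$ has a joint type $Q\in\mathcal{Q}(P)$ with
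\begin{equation}\label{eq:slack}
R\ge\eta,\qquad H(\rZ|\rY)\ge\eta,\qquad\Phi\ge\kappa-\delta.
\end{equation}

\emph{Step 2: Covering each type.} Fix such $P$ and $Q$. Say that $y$ \emph{covers} $x$ if $(x,y)$ has type $Q_{\rX\rY}$, and that $y$ \emph{accepts} $z$ if $(y,z)$ has type $Q_{\rY\rZ}$. In either case, the word lies in $B_y$. A uniform word of type $Q_{\rY}$ covers a given word of type $P$ with probability $\pi\approx2^{-nI(\rX;\rY)}$. It accepts a given word of type $Q_{\rZ}$ with probability $\pi'\approx2^{-nI(\rZ;\rY)}$.

Draw a list of $M=\lceil n^2/\pi\rceil$ such words independently. A given word of type $P$ is uncovered with probability at most $e^{-n^2}$. By Bernstein's inequality, a given $z$ is accepted by more than
\[
L_P:=\lceil2M\pi'+n^2\rceil\approx\max\{1,2^{n(I(\rX;\rY)-I(\rZ;\rY))}\}
\]
entries with probability at most $e^{-n^2/3}$. By the union bound, we can fix a list for which neither failure occurs. Do this for every type $P\in\mathcal{P}$.

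\emph{Step 3: Distributing the decoys.} Let $\tau$ be the number of types on $\cX$. Independently for each $z\in\cX^n$, assign $z$ to at most one list entry. Each entry in the list of $P$ that accepts $z$ receives it with probability $q_P=1/(\tau L_P)$. These probabilities sum to at most one over all lists.

Fix an entry $y$ in the list of $P$, and let $S$ be the set of words it accepts. The entry receives each word of $S$ independently with probability $q_P$. Its received set can thus be coupled to contain $n^2$ independent \emph{batches}, each including every word of $S$ independently with probability $q_P/n^2$. The expected size of a batch is
\[
\nu=q_P|S|/n^2\approx2^{n\min\{H(\rZ|\rY),R\}}.
\]
By~\eqref{eq:slack}, $\nu\ge1$ for large $n$.

Say that $z$ \emph{supplies} $u$ if $(y,z,u)$ has type $Q_{\rY\rZ\rU}$. This implies $(u,z)\in\range{U,X}^n$. There are $A\approx2^{nH(\rU|\rY)}$ words $u$ for which $(y,u)$ has type $Q_{\rY\rU}$. Each $z\in S$ supplies the same number $b\approx2^{nH(\rU|\rY,\rZ)}$ of them. By symmetry, each of them is supplied by $b|S|/A$ words $z$.

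Let $G$ be the number of values supplied by one batch, and put $\mu=\min\{A,b\nu\}$. Since $G$ is at most $A$ and at most $b$ times the size of the batch,
\begin{align*}
\mathbb{E}G&\ge A(1-e^{-b\nu/A})\ge\mu/2,\\
\mathbb{E}G^2&\le\min\{A^2,b^2(\nu^2+\nu)\}\le2\mu^2.
\end{align*}
The Paley--Zygmund inequality gives $\mathbb{P}\{G\ge\mu/4\}\ge1/32$. Thus the entry is supplied with fewer than $\mu/4$ values with probability at most $(31/32)^{n^2}$. There are only $2^{O(n)}$ entries, so some assignment succeeds for all of them. Moreover, $\mu\approx2^{n\Phi}$, because $H(\rZ|\rY)+H(\rU|\rY,\rZ)\ge H(\rU|\rY)$.

\emph{Step 4: Completing the quantizer.} Map each assigned word to its entry. Map each unassigned word whose type is in $\mathcal{P}$ to an entry that covers it. Map every remaining word to any ball containing it. Each cell either belongs to a listed output or contains a word whose type is outside $\mathcal{P}$. In both cases, it leaves $\gtrsim2^{n(\kappa-\delta)}$ sensitive values. Letting $n\to\infty$ and then $\delta\to0$ completes the proof.\hfill\IEEEQED

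\end{document}
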